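# More Gold, Less Slack: Exponentially Small Margins for Self-correction in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourcing with self-correction, a worker answers some questions, sees where a reference disagrees with her, and may revise. Shah and Zhou showed that no-free-lunch payments can guarantee an honest first answer only when the worker's confidence exceeds $1/2$ by a constant slack, however many gold standard questions are used. We show that this constant is needed only for extreme beliefs. For fully rational workers, we give a mechanism that has the smallest possible worst-case slack and whose slack on each question is also exponentially small in the expected number of other gold questions on which the reference agrees with the worker. For partially rational workers, exponential decay is possible whenever the probability of agreement is bounded away from zero. Lower bounds show that the exponents have the right order, and they determine the optimal slack up to a constant factor when all questions are graded. We also find the exact worst-case margin for fully rational workers on questions with any number of options.

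## 1. Introduction

Many wrong labels in crowdsourced data are slips that the worker would fix if prompted. Shah & Zhou (2016) proposed supplying this prompt by showing her a reference answer whenever it differs from her own. The payment must then do two jobs. It should elicit an honest first answer, and it should make her adopt the reference only if her confidence in it exceeds a threshold $T>1/2$.

Shah and Zhou proved that these goals cannot both be met exactly. They therefore required an honest first answer only at confidence above $1/2+\xi$. Their main result (Theorems 3–5) is that, under a no-free-lunch axiom, the least feasible slack is

$$\xi_{\min}=\begin{cases}\dfrac{1-T}{2(1+T)}&\text{if }T\le 1/\sqrt2,\\[2mm] \dfrac12\Big(2-T-\sqrt{(5-T)(1-T)}\Big)&\text{if }T\ge1/\sqrt2,\end{cases}$$

and that a unique mechanism, a product of per-question scores, attains it. This slack does not improve with the number $G$ of gold questions, and it tends to the vacuous value $1/2$ as $T\to1$.

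That result is a worst case over all beliefs. These include beliefs that violate the law of total probability, and beliefs under which the reference is certain to contradict the worker on every other question. We ask whether all other workers must be given the same slack.

**Contributions of the paper** We keep the interface, the form of the payments and the axiom unchanged.

- For fully rational workers, the optimal worst-case slack is $\xi_0=\frac{1-T}{2(1+T)}$ for every $T$. This is strictly below $\xi_{\min}$ when $T>1/\sqrt2$, and it tends to $0$ as $T\to1$. We prove the result for any number of options (Theorem 1).
- Our main result is a single mechanism that has slack $\xi_0$ for every fully rational worker and, at the same time, slack $e^{-\Omega(\theta G)}$ for a worker who expects the reference to agree with her on a fraction $\theta$ of the questions. The mechanism does not know $\theta$ (Theorem 2).
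- If the probability of agreement is at least $\theta\in(0,1/2)$ on each question, slack $(1-\theta)^{G-1}$ is attainable for fully and partially rational workers together (Theorem 3). This is optimal up to a constant factor when all questions are gold, and up to a constant in the exponent in general (Theorem 4).

**Related literature** The closest work is Shah & Zhou (2016), from which we take the model and the axiom. Our Lemma 1 is a version of their Lemmas 2 and 3 for a smaller class of beliefs. Product payments and no-free-lunch axioms also appear in Shah & Zhou (2015) and Shah et al. (2015), and we use product payments as building blocks. Han et al. (2018) obtain a product mechanism with a constant margin for an interface with hints. Kobayashi et al. (2018) study self-correction experimentally.

Chambers & Lambert (2021) extend proper scoring rules (Savage, 1971) to beliefs that evolve over time, using much richer reports than are available here. Yin et al. (2026) study payments for AI-assisted workers, with a focus on effort. We know of no earlier improvement on $\xi_{\min}$.

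## 2. Problem formulation

### 2.1. The task interface

There are $N$ questions with options A and B. A hidden, uniformly random subset of $G$ questions is the gold standard, where $1\le G\le N$. The worker first answers every question. She then sees all mismatches with the reference, and on each one she retains her answer or copies the reference.

Each gold question receives an evaluation in $\mathcal E=\{\pm\mathfrak M,\pm\mathfrak R,\pm\mathfrak C\}$. The letter records whether the answer matched, was retained or was copied. The sign records whether the final answer is correct. A mechanism is a function $f:\mathcal E^G\to[0,\mu]$, where $\mu>0$ is the budget. Throughout,

$$T\in(\tfrac12,1),\qquad \lambda=\frac{1-T}{T}\in(0,1).$$

### 2.2. Beliefs of the worker

The worker maximizes her expected payment and regards the questions as independent. On a given question, let $p_x$ be her probability that option $x$ is correct, and $q_x$ her probability that it is the reference. If the reference is the other option $y$, her confidence in $x$ becomes $p'_{x|y}\le p_x$. When she answers $x$, we name the probabilities of the four possible events as follows.

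| | match | mismatch |
|---|---|---|
| $x$ correct | $a$ | $b$ |
| $x$ incorrect | $c$ | $d$ |

- A *fully rational* worker obeys the law of total probability, so these numbers come from one joint distribution. Thus $a+b=p_x$ and $a+c=q_x$. The condition $p'_{x|y}\le p_x$ becomes $a\ge p_xq_x$. Switching the answer replaces $(a,b,c,d)$ by $(d,c,b,a)$.
- A *partially rational* worker need not obey that law. Following Equation (4) of Shah & Zhou (2016), she uses $(a,b,c,d)=\big(q_xp_x,\ q_yp'_{x|y},\ q_xp_y,\ q_y(1-p'_{x|y})\big)$.

The *agreement* on question $i$ is $\theta_i=\min\{q_x:p_x\ge1/2\}$. This is her probability that the reference shows the option she favors.

### 2.3. Requirements

A mechanism is *incentive compatible with slack $\xi$* for a class of workers if every optimal strategy of every worker in the class has two properties.

- *First stage:* she answers $x$ whenever $p_x>1/2+\xi$.
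- *Second stage:* after every history of positive probability, she copies if her confidence in the reference exceeds $T$, and retains if it is below $T$. Equivalently, she copies if $\lambda d>b$ and retains if $\lambda d<b$.

**Definition 1** (No-free-lunch; Shah & Zhou, 2016)**.** A mechanism satisfies the axiom if it vanishes on $\{-\mathfrak M,-\mathfrak R,+\mathfrak C,-\mathfrak C\}^G\setminus\{+\mathfrak C\}^G$.

## 3. The Worst Case: An Exact Answer

We first determine what can be guaranteed for all fully rational workers. In this section, questions may have $K\ge2$ options.

A belief is now a joint distribution $\pi(x,y)$ of the correct answer $x$ and the reference $y$, again with $p'_{x|y}\le p_x$ for $y\ne x$. We say that a mechanism has *ratio* $\gamma\ge1$ if every optimal strategy behaves as follows.

- It answers $x$ whenever $p_x>\gamma p_y$ for all $y\ne x$.
- Having answered $x$ and seen $y\ne x$, it copies if $\lambda\pi(y,y)>\pi(x,y)$ and retains under the reverse strict inequality. This applies the threshold $T$ to the two options still available.

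We waive the second requirement after histories in which the worker is certain, on some question, that both her answer and the reference are wrong. For $K=2$, the first requirement excludes such histories, and we recover Section 2.3 with $\gamma=(1+2\xi)/(1-2\xi)$.

**Theorem 1.** *Let $N\ge G\ge1$ and $K\ge2$. A no-free-lunch mechanism with ratio $\gamma$ for all fully rational workers exists if and only if $\gamma\ge1+(K-1)\lambda$. In particular, the least feasible slack for binary questions is*

$$\xi_0=\frac{1-T}{2(1+T)}.$$

The improvement for $T>1/\sqrt2$ requires a different mechanism. In that range, Shah and Zhou give $+\mathfrak M$ the score $1$ and $+\mathfrak R$ the score $(1+2\xi_{\min})/(1-2\xi_{\min})$. A fully rational worker who is sure that the reference is A then answers B whenever $p_A<1/2+\xi_{\min}$.

## 4. Many Gold Questions: Where the Slack Disappears

We return to binary questions. Under a product mechanism, the choice on one question is unaffected by the others, so additional gold questions cannot reduce the slack. We therefore couple the questions.

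### 4.1. The best of both: optimal in the worst case, exponentially better elsewhere

The axiom restricts only outcomes that contain no correct match. Once a correct match has occurred, we are free to pay for the accuracy of the *first* answers. The difficulty is that a worker may then lie, possibly on many questions at once, to influence which rule applies to her. The weights in Algorithm 1 control these deviations.

> **Algorithm 1** Mechanism for fully rational workers
>
> - Let $x_1,\dots,x_G$ be the evaluations, and let $m$ of them equal $+\mathfrak M$.
> - Let $W=1$ if all $G$ first answers were correct, that is, if every $x_j\in\{+\mathfrak M,+\mathfrak R,-\mathfrak C\}$. Otherwise let $W=0$.
> - Set $\alpha(+\mathfrak M)=\alpha(+\mathfrak R)=1$, $\alpha(+\mathfrak C)=\lambda$, and $\alpha=0$ elsewhere.
> - With $\varepsilon=(1-T)^{G-1}$, pay
> $$\frac{\mu}{1-\lambda^G+\varepsilon}\Big[(1-\lambda^m)W+\big((1-\lambda)\mathbf 1\{m=0\}+\varepsilon\big)\prod_{j=1}^G\alpha(x_j)\Big].$$

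Let $\underline\theta_i$ and $\bar\theta_i$ be the minimum and the average of $\theta_j$ over $j\ne i$. Set $\eta_i=1$ if $G=1$, and otherwise

$$\eta_i=\min\Big\{\big(1-(1-\lambda)\underline\theta_i\big)^{G-1},\ e^{-(1-\lambda)(G-1)\bar\theta_i/2}\Big\}.$$

**Theorem 2.** *For all $N\ge G\ge1$, Algorithm 1 satisfies no-free-lunch and is incentive compatible with slack $\xi_0$ for all fully rational workers. Moreover, every optimal strategy of such a worker answers $x$ on question $i$ whenever*

$$p_x>\tfrac12+\min\{\xi_0,\ \eta_i/2\}.$$

The bound assumes nothing about agreement on question $i$ itself. It therefore covers a worker who holds a minority opinion on that question and expects to be contradicted.

### 4.2. Partial rationality is no obstacle

The lower bound $\xi_{\min}$ of Shah and Zhou rules out Theorem 2 for arbitrary partially rational workers when $T>1/\sqrt2$, and their uniqueness theorem does so for smaller $T$ and large $G$. However, any positive lower bound on agreement restores exponential decay.

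> **Algorithm 2** Mechanism for agreement at least $\theta\in(0,1/2)$
>
> - Let $\delta=\theta(1-2\theta)/2$. Set $\beta(+\mathfrak M)=1$, $\beta(+\mathfrak R)=\delta$, $\beta(+\mathfrak C)=\delta\lambda$, and $\beta=0$ elsewhere.
> - With $m$ as in Algorithm 1, pay
> $$\frac{\mu}{2^G+1}\Big[2^m\,\mathbf 1\{m\ge1\text{ and no }x_j\text{ is }-\mathfrak M\}+\prod_{j=1}^G\beta(x_j)\Big].$$

**Theorem 3.** *For all $N\ge G\ge1$ and $\theta\in(0,1/2)$, Algorithm 2 satisfies no-free-lunch. It is incentive compatible with slack $(1-\theta)^{G-1}$ for all fully or partially rational workers with $\min_i\theta_i\ge\theta$.*

### 4.3. No faster than exponential

**Theorem 4.** *Let $\theta\in(0,1/2)$. Suppose that a no-free-lunch mechanism is incentive compatible with slack $\xi$ for all fully rational workers with $\min_i\theta_i\ge\theta$. Then*

$$\xi\ge c_1(1-\theta)^G\quad\text{if }N=G,\qquad\qquad \xi\ge\frac{c_1}{G}\,e^{-c_2\theta G}\quad\text{for all }N\ge G,$$

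*where $c_1>0$ depends only on $T$ and $\theta$, and $c_2$ is an absolute constant.*

For $N=G$, the optimal slack on this class is therefore $\Theta((1-\theta)^G)$, whether or not partially rational workers are included. For every $N$, the exponent in Theorem 2 is optimal on this class up to a factor depending only on $T$.

## 5. Numerical Comparison

The table evaluates the guarantees for a fully rational worker. The last column takes $G=10$ and agreement at least $0.7$ on the other questions.

| $T$ | Shah–Zhou | Algorithm 1, any beliefs | Algorithm 1, agreement $0.7$ |
|---|---|---|---|
| 0.60 | 0.125 | 0.125 | 0.046 |
| 0.75 | 0.110 | 0.071 | 0.0017 |
| 0.90 | 0.230 | 0.026 | 0.00008 |

## 6. Discussions

When agreement is bounded away from zero, $\Theta(\log(1/\xi))$ gold questions are necessary and sufficient for slack $\xi$. A small slack has a cost: after a correct match, our mechanisms put little money on the second-stage decision. Some such cost is unavoidable, since Equation (6) below bounds this stake by $O(\xi)$ for the workers considered there.

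We have not determined the exact exponential rate when $N>G$, or the best rate among mechanisms that also keep the worst-case slack $\xi_0$.

## A. Discussion on modeling assumptions

- *Expected payments.* Equation (4) of Shah & Zhou (2016) gives a correct match the weight $q_xp_x$ for every worker. For fully rational workers we use its actual probability $a$. The difference $a-q_xp_x$ is the same for both answers, so the two conventions give the same choices for a single question and for product mechanisms. Theorems 2 and 4 concern the actual expectation. Theorem 3 covers both conventions.
- *Strict incentives.* As in their paper, the desired behavior must be strictly optimal. The lower bound in Theorem 1 uses this.
- *Joint deviations.* A worker may deviate on many questions at once, and may base her revisions on the whole pattern of mismatches. Randomized strategies are mixtures of deterministic ones, so the upper bounds need only treat the latter.

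## B. Proofs

Write $e_k$ for the $k$th elementary symmetric polynomial, with $e_0=1$. Write $u_{-i}$ for a vector $u$ with coordinate $i$ removed.

### B.1. Payments without a correct match

Identify distributions on $\mathcal E$ with vectors in $\mathbb R^6$, and let $[x]$ be the point mass at $x$. Define

$$\Phi(Y)=\sum_{x\in\mathcal E^G}f(x)\prod_{j=1}^GY_{x_j}.$$

Let $F$ be the symmetric $G$-linear form with $F(Y,\dots,Y)=\Phi(Y)$, and put $H_Y(X)=F(X,Y,\dots,Y)$. All of these have nonnegative coefficients.

If all evaluations are independent with law $Y$, the expected payment is $\Phi(Y)$. If one uniformly chosen question has law $X$ instead, it is

$$\tfrac GN H_Y(X)+\big(1-\tfrac GN\big)\Phi(Y).\tag{1}$$

Averaging a one-question incentive constraint over the position of that question thus gives a constraint on $H_Y$.

**Lemma 1.** *Let $f$ satisfy no-free-lunch. Suppose that, for some $p_0\in(1/2,1)$, every fully rational worker with $p_A,q_A\ge p_0$ on all questions answers A throughout and meets the second-stage requirement. Then there is $\sigma\ge0$ such that*

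$$\Phi(Y)=\sigma\,(Y_{+\mathfrak R}+\lambda Y_{+\mathfrak C})^G\qquad\text{whenever }Y_{+\mathfrak M}=0.$$

*Proof.* Consider the belief $(a,b,c,d)=(s,0,1-s,0)$ for answer A, with $p_0<s<1$. It produces the law $s[+\mathfrak M]+(1-s)[-\mathfrak M]$.

Consider also the belief $\big(p_0,(1-p_0)s,0,(1-p_0)(1-s)\big)$, with $0<s<1$. Conditional on a mismatch, the required behavior produces

$$s[+\mathfrak R]+(1-s)[-\mathfrak R]\ \text{ if }s>1-T,\qquad s[-\mathfrak C]+(1-s)[+\mathfrak C]\ \text{ if }s<1-T.$$

Give all questions but one any of these conditional laws. On the remaining question, take a mismatch and let $s\to1-T$ from both sides. By continuity, retaining and copying pay equally at $s=1-T$. Averaging over the position of this question and over independent draws of the other laws gives $H_Y(D)=0$, where

$$D=(1-T)\big([+\mathfrak R]-[-\mathfrak C]\big)+T\big([-\mathfrak R]-[+\mathfrak C]\big).$$

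This holds for every $Y$ in the convex cone generated by the listed laws. The cone has nonempty interior, so the derivative of the polynomial $\Phi$ along $D$ vanishes identically.

Now let $Y_{+\mathfrak M}=0$. Subtracting $Y_{+\mathfrak R}D/(1-T)$ leaves $\Phi$ unchanged, makes the $+\mathfrak R$ coordinate zero, and makes the $+\mathfrak C$ coordinate $Y_{+\mathfrak C}+Y_{+\mathfrak R}/\lambda$. By the axiom, only the monomial of $(+\mathfrak C,\dots,+\mathfrak C)$ survives. ∎

The proof uses only two options, so the lemma also holds for $K>2$.

### B.2. Proof of Theorem 1: The exact worst case

*Sufficiency.* Pay $\mu$ times a product of scores, with scores $1$, $T$, $1-T$ for $+\mathfrak M$, $+\mathfrak R$, $+\mathfrak C$ and zero otherwise. The axiom holds. After any history that is not waived, the best expected score on every question is positive, so the required second-stage rule is strictly optimal.

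The expected score of the first answer $x$ is

$$\pi(x,x)+\sum_{y\ne x}\max\{T\pi(x,y),(1-T)\pi(y,y)\}=(1-T)\sum_y\pi(y,y)+T\,s(x),$$

where $s(x)=\pi(x,x)+\sum_{y\ne x}\max\{\pi(x,y)-\lambda\pi(y,y),0\}$. We have

$$p_x-\lambda\sum_{y\ne x}p_y\le s(x)\le p_x.$$

If $p_x>(1+(K-1)\lambda)\max_{y\ne x}p_y$, it follows that $s(x)>s(y)$ for all $y\ne x$. The expected payment is proportional to $e_G$ of the expected scores, whose maxima are all positive. Every optimal strategy therefore maximizes each score.

*Necessity.* Suppose $\gamma<1+(K-1)\lambda$. Choose $t\in(0,\lambda)$ with $1+(K-1)t>\gamma$.

On all questions but one, let the worker be certain that A is correct and that B is the reference. These questions must evaluate to $+\mathfrak R$. By Lemma 1, for some $M\ge0$,

$$H_{[+\mathfrak R]}(X)=MX_{+\mathfrak M}+\sigma(X_{+\mathfrak R}+\lambda X_{+\mathfrak C}).$$

On the remaining question, take unnormalized weights $\pi(y,y)=1$ for all $y$, $\pi(A,y)=t$ for $y\ne A$, and zero elsewhere. This belief is admissible, because

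$$p'_{A|y}=\frac{t}{1+t}\le\frac{1+(K-1)t}{K+(K-1)t}=p_A.$$

She must strictly prefer to answer A, and must then copy on any mismatch. This puts weight $1$ on $+\mathfrak M$, weight $K-1$ on $+\mathfrak C$, and none on $+\mathfrak R$. Answering B and always copying gives the same three weights. By (1), the two strategies pay equally on average over the position of the question. This contradicts strict preference at every position.

For $K=2$, the threshold $\gamma=1+\lambda=1/T$ corresponds to $\xi_0$. ∎

### B.3. Proof of Theorem 2: The best of both

The payment lies in $[0,\mu]$. On the outcomes covered by the axiom, $m=0$ and $\prod_j\alpha(x_j)=0$, so the payment is zero.

Fix the first answers, with probabilities $(a_j,b_j,c_j,d_j)$ on question $j$, and put

$$p_j=a_j+b_j,\qquad r_j=\lambda a_j+b_j,\qquad v_j=\max\{b_j,\lambda d_j\},\qquad z_j=a_j+v_j.$$

Neither $W$ nor $m$ depends on the second stage. Given the pattern of mismatches, the expectation of the remaining terms is a sum of products of nonnegative factors. The factor of a mismatched question is proportional to $b_j$ if she retains and to $\lambda d_j$ if she copies. The required rule is therefore optimal, and the resulting expected payment is a fixed positive multiple of

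$$U=e_G(p)-e_G(r)+(1-\lambda)e_G(v)+\varepsilon\,e_G(z).\tag{2}$$

Using a prime for the value after switching the answer, we have

$$z_j=\max\{p_j,\ a_j+\lambda d_j\},\qquad z_j'=\max\{1-p_j,\ d_j+\lambda a_j\}.\tag{3}$$

From now on, suppose that the first answers maximize $U$. Honest answers give $U>0$. Since $p_j,v_j\le z_j$, the maximizer has $e_G(z)>0$, and hence $e_{G-1}(z_{-i})>0$ for every $i$.

**Step 1: $v_j\le r_j$ for all $j$.** Suppose that $L=\{j:v_j>r_j\}$ is nonempty. For $j\in L$ we have $v_j=\lambda d_j$ and $d_j>a_j+b_j$. We show that switching all answers in $L$ increases $U$.

For $j\in L$ we have $z_j'\ge d_j+\lambda a_j>a_j+\lambda d_j=z_j$. So the last term of (2) increases strictly.

For the other terms, fix a gold set $S$ with $n=|S\cap L|\ge1$. Let $P_0\ge R_0\ge V_0$ be the products of $p_j$, $r_j$, $v_j$ over $S\setminus L$. With all remaining products taken over $S\cap L$, the contribution of $S$ to the first three terms of (2) is

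$$(P_0-R_0)\prod p_j+R_0\Big(\prod p_j-\prod r_j\Big)+(1-\lambda)V_0\prod v_j.$$

Put $a_*=\prod a_j$ and $d_*=\prod d_j$, so that $d_*>a_*$. In the expansion of $\prod p_j-\prod r_j$, a monomial with $k$ factors $a_j$ has coefficient $1-\lambda^k$. Before the switch, therefore,

$$\prod p_j\le d_*,\qquad \prod p_j-\prod r_j\le(1-\lambda^n)a_*+(1-\lambda^{n-1})(d_*-a_*),\qquad \prod v_j=\lambda^nd_*.$$

After the switch,

$$\prod p_j'\ge d_*,\qquad \prod p_j'-\prod r_j'\ge(1-\lambda^n)d_*,\qquad \prod v_j'\ge\lambda^na_*.$$

The contribution of $S$ thus increases by at least

$$(1-\lambda)\lambda^{n-1}(d_*-a_*)(R_0-\lambda V_0)\ge0.$$

This contradicts optimality, so $L$ is empty.

**Step 2: switching one answer.** Fix $i$. Let $P,R,V,Z$ be the values of $e_{G-1}$ at $p_{-i},r_{-i},v_{-i},z_{-i}$. Then $P\ge R\ge V$ by Step 1, and $Z>0$. Since $r_i=p_i-(1-\lambda)a_i$ and $v_i=z_i-a_i$, the gain from switching answer $i$ is

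$$(P-R)(1-2p_i)-(1-\lambda)(R-V)(a_i-d_i)+\big((1-\lambda)V+\varepsilon Z\big)(z_i'-z_i)\le0.\tag{4}$$

If $p_i<1/2$ and $d_i>a_i$, then $z_i'>z_i$ by (3), and (4) fails. Hence $p_i<1/2$ implies $a_i\ge d_i$.

**Step 3: slack $\xi_0$.** Suppose $p_i<1/2-\xi_0$, which is equivalent to $1-p_i>(1+\lambda)p_i$. Since $d_i\le a_i\le p_i$, we get

$$z_i\le(1+\lambda)p_i<z_i',\qquad 1-2p_i\ge\lambda(a_i-d_i).$$

The function $t\mapsto e_{G-1}((b+ta)_{-i})$ is convex on $[0,1]$. Its values at $\lambda$ and $1$ are $R$ and $P$, and its value at $0$ is at most $V$. Thus $R\le\lambda P+(1-\lambda)V$, or equivalently

$$(1-\lambda)(R-V)\le\lambda(P-R).$$

The first two terms of (4) therefore have a nonnegative sum, while the third is positive. This contradiction shows that $p_i\ge1/2-\xi_0>0$ for every $i$.

It follows that $a_j>0$ whenever a match on $j$ has positive probability. Also, $v_j>0$ whenever a mismatch has positive probability. After any history of positive probability, all optimal factors in the $\varepsilon$-term are then positive. Every violation of the second-stage rule is thus strictly suboptimal.

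**Step 4: $R\le\eta_iP$ and $\varepsilon Z\le\eta_iP$.** Both are immediate for $G=1$, so let $G\ge2$. If $p_j\ge1/2$, then $a_j\ge p_j\theta_j$. If $p_j<1/2$, Step 2 gives $a_j\ge d_j\ge(1-p_j)\theta_j$. In both cases,

$$a_j\ge\theta_j\max\{p_j,1/2\}.$$

Hence $r_j\le(1-(1-\lambda)\theta_j)p_j$, which gives $R\le(1-(1-\lambda)\underline\theta_i)^{G-1}P$.

For the bound with the average, put $k=G-1$ and $n=N-1$. Any $w\in[0,1]^n$ satisfies $k\,e_k(w_{-j})\le(n-k)e_{k-1}(w_{-j})$, and therefore

$$e_k(w)=w_je_{k-1}(w_{-j})+e_k(w_{-j})\le\tfrac nk\,e_{k-1}(w_{-j}).$$

Apply this to $w(t)=(p-t(1-\lambda)a)_{-i}$ for $t\in[0,1]$. The function $E(t)=e_k(w(t))$ satisfies

$$E'(t)\le-(1-\lambda)\frac kn\Big(\sum_{j\ne i}a_j\Big)E(t)\le-\tfrac12(1-\lambda)k\bar\theta_i\,E(t).$$

Since $E(0)=P$ and $E(1)=R$, we conclude that $R\le\eta_iP$.

Step 1 also gives $z_j\le a_j+r_j\le(1+\lambda)p_j$. Since $(1-T)(1+\lambda)=\lambda$, we get $\varepsilon Z\le\lambda^{G-1}P\le\eta_iP$.

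**Step 5: slack $\eta_i/2$.** Suppose $p_i<1/2$. Then $0\le a_i-d_i\le p_i$, and (3) gives $z_i-z_i'\le(1-\lambda)(a_i-d_i)$. Inequality (4) now yields $(P-R)(1-2p_i)\le p_i(R+\varepsilon Z)$. By Step 4,

$$P(1-2p_i)\le(1-p_i)R+p_i\,\varepsilon Z\le\eta_iP.$$

As $P>0$, the submitted answer has $p_i\ge1/2-\eta_i/2$. Together with Step 3, this proves the theorem. ∎

### B.4. Proof of Theorem 3: Both kinds of workers

The budget and the axiom are immediate. The first term of the payment does not depend on the second stage, so the required rule is optimal as in Section B.3. For fixed first answers, put

$$n_j=b_j+d_j,\qquad u_j=2a_j+n_j,\qquad v_j=\max\{b_j,\lambda d_j\},\qquad z_j=a_j+\delta v_j.$$

The expected payment is proportional to $e_G(u)-e_G(n)+e_G(z)$. Every $z_j$ is positive. Indeed, either $n_j>0$, or the answer matches surely, in which case $\theta_j>0$ forces it to be the favored option.

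Take optimal first answers, and suppose that question $i$ is answered with the strictly less likely option. Let $p>1/2$ and $q\ge\theta$ be the probabilities that the other option is correct and that it is the reference. For both kinds of workers,

$$n_i=q,\qquad n_i'=1-q,\qquad a_i'-a_i=p+q-1,\qquad u_i'-u_i=2p-1.$$

Let $P,R,Z$ be the values of $e_{G-1}$ at $u_{-i},n_{-i},z_{-i}$. The gain from switching is

$$P(2p-1)+R(2q-1)+Z\big(p+q-1+\delta(v_i'-v_i)\big)\le0.\tag{5}$$

The first two terms equal $(P-R)(2p-1)+2R(p+q-1)$. Since $P\ge R$, $Z>0$ and $|v_i'-v_i|\le1$, we must have $p+q-1\le\delta$. Hence $a_i\ge a_i'-\delta\ge q/2-\delta$, and

$$\frac{2a_i}{n_i}\ge1-\frac{2\delta}{\theta}=2\theta\ge\frac{\theta}{1-\theta}.$$

So $a_i>0$ and $n_i\le(1-\theta)u_i$. The same two conclusions hold on any question $j$ answered with a most likely option, because there $2a_j\ge1-n_j\ge\theta$.

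Positivity of all $a_j$ makes the second-stage incentives strict, as in Step 3 above. Moreover, $z_j\le u_j/2\le(1-\theta)u_j$ for all $j$. Thus $R,Z\le(1-\theta)^{G-1}P$. Finally, (5) implies $P(2p-1)\le R+Z$, so $p\le1/2+(1-\theta)^{G-1}$. ∎

### B.5. Proof of Theorem 4: No faster decay

Constants in $O(\cdot)$ depend only on $T$ and $\theta$. Since $(1-\theta)^G\le1/(\theta G)$, we may assume that $G\xi$ is below a sufficiently small constant.

Put $p=1/2+\xi$ and $\rho=p/(1-p)=1+O(\xi)$. Weak incentive inequalities hold at $p_A=p$ by continuity from above. Define

$$\mathbf m=p[+\mathfrak M]+(1-p)[-\mathfrak M],\qquad \mathbf r=p[+\mathfrak R]+(1-p)[-\mathfrak R],\qquad \mathbf c=(1-p)[+\mathfrak C]+p[-\mathfrak C],$$

and let $X_q=q\mathbf m+(1-q)\mathbf r$.

Say that a belief has *type* $q\in[\theta,1]$ if $p_A=p$, $q_A=q$, and the reference is independent of the truth. The required behavior produces the law $X_q$. Answering B and retaining produces a law that is at least $\rho^{-1}X_{1-q}$ in every coordinate. For type $1$, answering B and copying produces a law that is at least $\rho^{-1}\mathbf c$.

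**Step 1: one-question deviations.** Let $H=H_{X_q}$ for some $q\in[\theta,1]$. When $N=G\ge2$, we also allow $H=F(\,\cdot\,,\mathbf m,X_\theta,\dots,X_\theta)$, which arises by averaging over the positions of two questions. In each case, the required behavior on one question maximizes $H$.

Type $1$ gives $H(\mathbf r),H(\mathbf c)\le\rho H(\mathbf m)$. In particular, all six coefficients of $H$ are $O(H(\mathbf m))$. Type $\theta$ gives

$$(1-2\theta)H(\mathbf m-\mathbf r)=H(X_{1-\theta})-H(X_\theta)\le(1-\rho^{-1})H(X_{1-\theta})=O(\xi)H(\mathbf m).$$

Next take the belief $(a,b,c,d)=(ps,\ p(1-s),\ 0,\ 1-p)$ for answer A, where $s=\max\{2\theta,1-\lambda/2\}<1$. Its agreement is at least $\theta$, and copying is required because $\rho<2$. Subtract the law of answering B and copying from the law of the required behavior. The result is $(1-s)(\mathbf c-\mathbf m)$ plus a vector with entries $O(\xi)$. Hence $H(\mathbf m-\mathbf c)\le O(\xi)H(\mathbf m)$.

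Together, these bounds give

$$|H(\mathbf m-\mathbf r)|+|H(\mathbf r-\mathbf c)|=O(\xi)\,H(\mathbf m).\tag{6}$$

Put $\phi(q)=\Phi(X_q)$ and $\psi(q)=H_{X_q}(\mathbf r-\mathbf c)$. Strict incentives for a worker who is sure to match, with $p_A$ slightly above $p$, force a positive payment on some outcome in $\{\pm\mathfrak M\}^G$. So $\phi(1)>0$, and we rescale to $\phi(1)=1$.

Since $\phi'(q)=G\,H_{X_q}(\mathbf m-\mathbf r)$, (6) gives $|\phi'|=O(G\xi)\phi$ on $[\theta,1]$. Therefore

$$\phi(q)=1+O(G\xi),\qquad \psi(q)=O(\xi)\qquad\text{for }q\in[\theta,1].\tag{7}$$

On the other hand, Lemma 1 gives

$$\psi(0)=(1-\lambda/\rho)\,\phi(0).\tag{8}$$

**Step 2: joint deviations.** A worker of type $1$ on every question earns $1$. Independently on each question, she can produce a law dominating $\rho^{-1}$ times any chosen convex combination of $\mathbf m,\mathbf r,\mathbf c$. Consequently,

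$$\Phi(Y)\le\rho^G=1+O(G\xi)\qquad\text{for }Y\in\operatorname{conv}\{\mathbf m,\mathbf r,\mathbf c\}.\tag{9}$$

If $N=G$, averaging over permutations gives the same bound for $F(Y_1,\dots,Y_G)$, with each $Y_j$ in this convex hull.

**Step 3: the case $N=G$.** A worker of type $\theta$ on every question must retain after every pattern of mismatches. Thus $F(\mathbf r-\mathbf c,Y_2,\dots,Y_G)\ge0$ whenever all $Y_j\in\{\mathbf m,\mathbf r\}$. Expanding $\psi(\theta)$ and using (8),

$$\psi(\theta)\ge(1-\theta)^{G-1}\psi(0)\ge(1-\lambda)(1-\theta)^{G-1}\phi(0).$$

If $\phi(0)\ge1/2$, the claim follows from (7).

Suppose instead that $\phi(0)<1/2$. Let $B_1,\dots,B_G$ be independent Bernoulli$(\theta)$ variables, and put

$$Q=\rho^G-F(X_{B_1},\dots,X_{B_G}).$$

Then $Q\ge0$ by Step 2, and $\mathbb EQ=O(G\xi)$ by (7). Also, $Q\ge1/2$ when all $B_j=0$. For $j\ne k$,

$$\mathbb E\big[Q(B_j-\theta)(B_k-\theta)\big]=-\theta^2(1-\theta)\,F(\mathbf m-\mathbf r,\ \mathbf m-X_\theta,\ X_\theta,\dots,X_\theta)=O(\xi).$$

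Here we applied (6) to both kinds of $H$, and bounded $H(\mathbf m)$ by Step 2. Hence

$$\tfrac12(1-\theta)^G(\theta G)^2\le\mathbb E\Big[Q\Big(\sum_j(B_j-\theta)\Big)^2\Big]\le G\,\mathbb EQ+O(G^2\xi)=O(G^2\xi),$$

which proves the first bound.

**Step 4: general $N$.** Consider the polynomial

$$\chi=1-\phi+\frac{\psi}{1-\lambda/\rho}.$$

By (7) and (8), $\chi(0)=1$ and $\chi=O(G\xi)$ on $[\theta,2\theta]$.

We next bound $\chi$ in the complex plane. For $q\in[0,1]$ and $Y\in\{\mathbf r,\mathbf c\}$, nonnegativity of the coefficients and (9) give

$$H_{X_q}(Y)\le\Phi(X_q+Y/G)\le(1+1/G)^G\rho^G=O(1).$$

For complex $\zeta$, put $t=|\zeta|+|1-\zeta|\ge1$. The moduli of the coordinates of $X_\zeta$ are the coordinates of $tX_{|\zeta|/t}$. Hence $|\chi(\zeta)|=O(t^G)$, which is $O(e^{6\theta G})$ on the disc $|\zeta|\le3\theta$.

We finish with the two-constants theorem (Ransford, 1995, Section 4.3). It states that a polynomial bounded in modulus by $A_1$ on $[\theta,2\theta]$, and by $A_2$ on $|\zeta|=3\theta$, has modulus at most $A_1^\omega A_2^{1-\omega}$ at $0$. Here $\omega\in(0,1)$ is the harmonic measure of the segment, seen from $0$, in the disc slit along that segment. By scaling, $\omega$ is an absolute constant. We obtain

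$$1=O\big((G\xi)^\omega\,e^{6(1-\omega)\theta G}\big),$$

which is the second bound with $c_2=6(1-\omega)/\omega$. ∎
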